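\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{On the Adaptivity of AdaGrad for Convex Functions\\
of Polynomial Growth: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

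\begin{document}
\maketitle

\begin{abstract}
We determine which polynomial growth conditions on a convex objective
guarantee that AdaGrad converges with an arbitrary step size. Suppose that
$f$ grows at least like $\norm{x}^q$ and at most like $\norm{x}^p$, where
$1\le q\le p$. If $p\le q+1$, the scalar, diagonal and full-matrix variants,
run without projection, have bounded iterates and converge in value for all
step sizes and initializations. If $\nabla f$ is locally Lipschitz, the
iterates converge to a minimizer. No global bound on the curvature is needed.
This covers every coercive convex function of at most quadratic growth and
every strongly convex function of at most cubic growth, and the underlying
criterion also covers every coercive convex polynomial. The threshold is
exact. For every $p>q+1$, every step size, and each of the diagonal and
full-matrix variants, we construct a $C^\infty$ convex function with this
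growth on which the iterates escape to infinity. The dimension depends only
on $p$ and $q$, and three variables suffice for $(q,p)=(4,18)$.
\end{abstract}

\section{Introduction}

\paragraph{Setting}
We study AdaGrad \citep{duchi,mcmahan} on the problem
\[
  \min_{x\in\R^n} f(x),
\]
where $f:\R^n\to\R$ is convex and coercive, that is, $\argmin f$ is nonempty
and bounded. The algorithm uses exact gradients or subgradients, a constant
step size $\eta$, and no projection. Following \citet{besancon}, we call it
\emph{adaptive} on a class of functions if it converges on each of them
whatever the value of $\eta$.

\paragraph{Why growth conditions?}
The known results on iterate convergence obtain adaptivity from a global
bound on the curvature. \citet{traore} assume that $\nabla f$ is Lipschitz.
\citet{besancon} weaken this to $(L_0,L_1)$-polynomially modifiable
smoothness, a condition modeled on univariate polynomials and on
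$\norm{\cdot}_p^p$. They also show that, when $\nabla f$ is locally
Lipschitz, the only possible failure is that the iterates are unbounded.

This raises two questions. Does boundedness have anything to do with
curvature? And is polynomial growth, which their examples share, enough to
ensure it? We show that a condition on function values alone is sufficient,
but that polynomial growth is not. What matters is the \emph{gap} between the
upper and lower growth exponents, and the critical gap equals one.

\paragraph{Contributions.}
We say that $f$ has growth $(q,p)$ if
$c\norm{x}^q-C\le f(x)\le C(1+\norm{x}^p)$. Our main result
(Theorem~\ref{thm:main}) is that diagonal and full-matrix AdaGrad are
adaptive on this class, in all dimensions, if and only if $p\le q+1$.
Table~\ref{tab} compares it with earlier results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Convex objective & \ref{diag} & \ref{full}\\
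\midrule
$L$-smooth & yes \citep{traore} & yes \citep{besancon}\\
Polynomially modifiable & yes \citep{besancon} & yes \citep{besancon}\\
Growth $(q,p)$, $p\le q+1$ & \textbf{yes (Theorem~\ref{thm:main})}
  & \textbf{yes (Theorem~\ref{thm:main})}\\
Growth $(q,p)$, $p>q+1$ & \textbf{no (Theorem~\ref{thm:div})}
  & \textbf{no (Theorem~\ref{thm:div})}\\
\bottomrule
\end{tabular}
\caption{Do the iterates converge for every step size, in every dimension?
In the last two rows $\nabla f$ is only assumed to be locally Lipschitz.}
\label{tab}
\end{table}

\begin{enumerate}[leftmargin=*]
\item We bound how much AdaGrad can increase an arbitrary convex function.
Up to a logarithm that does not involve the number of iterations, the bound
is $n\eta$ times the largest gradient encountered
(Proposition~\ref{prop:rise}).
\item We deduce a first-order criterion for adaptivity of all three variants
(Theorem~\ref{thm:conv}). It holds whenever $p\le q+1$, including the endpoint
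(Proposition~\ref{prop:geom}). It also holds for all coercive convex
polynomials in several variables and all coercive convex polynomially
modifiable functions.
\item For every $p>q+1$ we construct $C^\infty$ convex functions of growth
$(q,p)$ on which the diagonal and full-matrix variants diverge
(Theorem~\ref{thm:div}). For coercive convex functions, quadratic growth is
therefore always safe, and growth of order $2+\varepsilon$ is not.
\end{enumerate}

\paragraph{Related work.}
The closest work is \citet{besancon}, whose results we number as in the
version of December 2026. Under convexity and the $(L_0,L_1)$-smoothness of
\citet{zhang}, they prove iterate convergence of the scalar variant for every
step size and of the two other variants for small step sizes (Theorems 7 and
8). Their Theorem 10 gives a convex $(L_0,L_1)$-smooth function on which the
diagonal variant diverges, and \citet{wang} gave an earlier nonconvex
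example. That class permits exponential growth. Our counterexamples have
prescribed polynomial growth and cover the full-matrix variant; we do not
claim that they are $(L_0,L_1)$-smooth.

\citet{liu} prove rates for unconstrained AdaGrad under global smoothness
conditions. \citet{kovalev} studies convex functions whose gradient is
bounded by an affine function of $f-\min f$. This is close in spirit to our
criterion, but his analysis of AdaGrad concerns the scalar variant with
projection onto a ball.

Our upper bound adapts the suffix-averaging argument of \citet{shamir} to a
changing metric. Weighted inequalities of this kind appear in \citet{zamani}
and \citet{defazio}, and \citet{preob} use one to study the last iterate of
scalar AdaGrad on Lipschitz functions. We count long steps by the
log-determinant argument familiar from linear bandits
\citep[Chapter~19]{lattimore}. Choosing a trajectory first and interpolating
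a convex function afterwards is a known route to counterexamples; see
\citet{bolte}, and \citet[Section~4.1]{traore} for AdaGrad on a bounded
interval.

\section{Problem formulation and tools}

\subsection{The three AdaGrad variants}

\begin{algo}[AdaGrad]\label{alg}
Given $x_0\in\R^n$ and $\eta,\delta>0$, set $G_{-1}=\delta^2I$ and iterate
\[
  g_k\in\partial f(x_k),\qquad G_k=G_{k-1}+Q(g_k),\qquad
  x_{k+1}=x_k-\eta\,G_k^{-1/2}g_k,
\]
where $Q$ is one of
\begin{align}
 Q(g)&=\norm{g}^2I, \tag{AdaNorm}\label{nrm}\\
 Q(g)&=\operatorname{diag}(gg^\top), \tag{AdaDiag}\label{diag}\\
 Q(g)&=gg^\top. \tag{AdaFull}\label{full}
\end{align}
\end{algo}

The points $x_k/\eta$ are the iterates of the same algorithm with
$\eta=\delta=1$ on the function $x\mapsto f(\eta x)/(\eta\delta)$. Hence
\emph{we take $\eta=\delta=1$ in all lemmas, propositions and proofs}. We
write $f^\star=\min f$, $\norm{u}_W^2=\ip{u}{Wu}$, and
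\[
 W_k=G_k^{1/2},\qquad s_k=x_{k+1}-x_k,\qquad
 \Psi_k=\ip{g_k}{W_k^{-1}g_k},\qquad S_T=\sum_{k=0}^T\norm{g_k}^2 .
\]
Expanding the square and using convexity gives, for every $z\in\R^n$,
\begin{equation}\label{eq:basic}
 2\bigl(f(x_k)-f(z)\bigr)\le
 \norm{x_k-z}_{W_k}^2-\norm{x_{k+1}-z}_{W_k}^2+\Psi_k .
\end{equation}
The following standard facts are proved in Appendix~\ref{app:rise}.

\begin{lemma}[Steps and metrics]\label{lem:steps}
For each of the three variants:
\begin{enumerate}[label=(\roman*)]
\item $\norm{s_k}\le\sqrt n$ and
$(1-\norm{s_k}^2)W_k\preceq W_{k-1}\preceq W_k$;
\item $\norm{W_k-W_{k-1}}\le\Psi_k\le
\min\{\norm{g_k}\norm{s_k},\,2\tr(W_k-W_{k-1})\}$;
\item $\sum_{k\in J}\norm{s_k}^2\le
n\ln\bigl(1+\sum_{k\in J}\norm{g_k}^2\bigr)$ for every finite $J\subset\N$.
\end{enumerate}
\end{lemma}

\subsection{Growth assumptions and the main result}

\begin{definition}[Growth $(q,p)$]
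Let $1\le q\le p$. A function $f:\R^n\to\R$ has \emph{growth $(q,p)$} if
there are $c,C>0$ such that
\[
 c\norm{x}^q-C\le f(x)\le C(1+\norm{x}^p)\qquad\text{for all }x\in\R^n .
\]
\end{definition}

We use one earlier result, to pass from boundedness to iterate convergence.

\begin{theorem}[{\citealp[Theorem~6]{besancon}}]\label{thm:BL}
Let $f:\R^n\to\R$ be convex, with locally Lipschitz gradient and
$\argmin f\ne\emptyset$. For each variant of Algorithm~\ref{alg}, if
$\{x_k\}$ is bounded, then it converges to a minimizer and
$\sum_k\norm{g_k}^2<\infty$.
\end{theorem}

\begin{theorem}[Necessary and sufficient growth condition for adaptivity]
\label{thm:main}
Fix $1\le q\le p$ and any $\eta,\delta>0$, and consider \ref{diag} or
\ref{full}. The following are equivalent.
\begin{enumerate}[leftmargin=*]
\item $p\le q+1$.
\item For every $n$, every convex $f:\R^n\to\R$ of growth $(q,p)$, every
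$x_0$ and every choice of subgradients, the iterates are bounded and
$f(x_k)\to f^\star$.
\item For every $n$, every convex $f:\R^n\to\R$ of growth $(q,p)$ with
locally Lipschitz gradient, and every $x_0$, the iterates converge to a
minimizer.
\end{enumerate}
\end{theorem}

The implication $1\Rightarrow2$ follows from Theorem~\ref{thm:conv} and
Proposition~\ref{prop:geom}. Theorem~\ref{thm:BL} gives $2\Rightarrow3$, and
Theorem~\ref{thm:div} gives $3\Rightarrow1$.

\section{Convergence of AdaGrad under growth $(q,p)$ with $p\le q+1$}

For a coercive convex function $f$ and $t\ge0$, let
\[
 \Gamma(t)=\sup\{\norm{g}:\ g\in\partial f(x),\ f(x)-f^\star\le t\}<\infty .
\]

\begin{definition}[Essentially sublinear slope]\label{def:slope}
We say that $f$ has \emph{essentially sublinear slope} if, for every
$\varepsilon>0$, the set $\{j\in\N:\Gamma(2^j)>\varepsilon2^j\}$ has natural
density zero.
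\end{definition}

This holds in particular if $\Gamma(t)=o(t)$. Allowing exceptional levels is
what lets us reach the endpoint $p=q+1$. Our normalization replaces $\Gamma$
by $t\mapsto\Gamma(\eta\delta t)/\delta$, which preserves the property
because $\Gamma$ is nondecreasing.

\begin{theorem}[Adaptivity under essentially sublinear slope]\label{thm:conv}
Let $f$ be convex and coercive, with essentially sublinear slope. For
\ref{nrm}, \ref{diag} and \ref{full}, with any $\eta,\delta>0$ and any $x_0$,
the iterates are bounded,
\[
 f(x_k)\to f^\star,\qquad\text{and}\qquad
 \frac1{T+1}\sum_{k=0}^T\bigl(f(x_k)-f^\star\bigr)=O(T^{-1/2}).
\]
If $\nabla f$ is locally Lipschitz, the iterates converge to a minimizer and
the rate improves to $O(1/T)$.
\end{theorem}

No descent lemma is available in this generality. The next two statements,
proved in Appendix~\ref{app:rise}, replace it. Given $\tau>0$, call the step
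$k$ \emph{long} if $\norm{s_k}>\tau$ and \emph{short} otherwise, and set
\[
 \lambda_k=\norm{s_k}^2\ \text{ if $k$ is long},\qquad
 \lambda_k=0\ \text{ if $k$ is short}.
\]

\begin{lemma}[Increase over one block]\label{lem:block}
Let $f$ be convex and $a\le b$. Suppose that $\norm{g_k}\le\bar g$ and
$\norm{x_k-x_i}\le D$ for $a\le i,k\le b$, and that
$\sum_{a<k\le b}\lambda_k\le1/2$. Then
\[
 f(x_b)-f(x_a)\le\bar g\Bigl(3\Bigl(\sum_{k=a}^b\lambda_k\Bigr)^{1/2}
 +18(1+D^2)(n\bar g)^{1/4}\tau^{1/2}\Bigr).
\]
\end{lemma}

\begin{proposition}[Increase of an arbitrary convex function]\label{prop:rise}
Let $f$ be convex and $T\in\N$. Let $H\ge\max\{2,n\}$ bound $\norm{g_k}$ and
$\norm{x_k-x_i}$ for all $i,k\le T$, and take $\tau=H^{-6}$. Then
$\sum_{k=0}^T\lambda_k\le31n\ln H$, and for all $0\le a\le b\le T$,
\[
 f(x_b)-f(x_a)\le44\,\max_{a\le k\le b}\norm{g_k}\,
 \Bigl(1+\sum_{k=a}^b\lambda_k\Bigr).
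\]
\end{proposition}

Thus AdaGrad has a logarithmic budget $\sum_k\lambda_k$ for increasing $f$.
We show that climbing through all levels $2^j$ would exceed this budget.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Assume $f^\star=0$.

\emph{Boundedness.} Suppose that the iterates are unbounded, so that
$\sup_kf(x_k)=\infty$. Let $k_j$ be the first index $k$ with $f(x_k)>2^j$.
Put $\varepsilon=10^{-4}/n$, and call $j$ \emph{good} if $t=2^j$ satisfies
$t>f(x_0)$ and $\Gamma(4t)\le\varepsilon t$. The good integers have density
one.

Let $j$ be good and $t=2^j$. Along a segment, the slope of $f$ is at most
$\varepsilon t$ as long as $f\le4t$. A step that starts in $\{f\le2t\}$
therefore raises $f$ by at most $\varepsilon t\sqrt n\le t/2$. It follows
that
\[
 f(x_{k_j})\le\tfrac32t,\qquad 2t<f(x_{k_{j+1}})\le\tfrac52t,\qquad
 \norm{g_k}\le\varepsilon t\quad\text{for all }k\le k_{j+1}.
\]
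In particular $k_j<k_{j+1}$.

Now take a large good $J$ and $T=k_{J+1}$. A coercive convex function grows at
least linearly, so Proposition~\ref{prop:rise} applies with $H=C2^J$, where
$C$ does not depend on $J$. For each good $j\le J$ it gives
\[
 \frac{2^j}{2}\le44\,\varepsilon2^j
 \Bigl(1+\sum_{k=k_j}^{k_{j+1}}\lambda_k\Bigr),
 \qquad\text{hence}\qquad
 \sum_{k=k_j}^{k_{j+1}}\lambda_k\ge\frac1{88\varepsilon}-1\ge100n .
\]
There are at least $J/2$ such $j$, and each index $k$ lies in at most two of
the corresponding intervals. Therefore $25nJ\le31n\ln(C2^J)$. This is false
for large $J$, because $31\ln2<22$.

\emph{Convergence.} Let $x^\star$ be a minimizer, $D$ the diameter of
$\{x^\star,x_0,x_1,\dots\}$, and $\bar g=\sup_k\norm{g_k}<\infty$. Summing
\eqref{eq:basic} with $z=x^\star$ and using Lemma~\ref{lem:steps}(ii) gives
the usual regret bound
\begin{equation}\label{eq:regret}
 2\sum_{k=0}^Tf(x_k)\le(D^2+2)\tr W_T\le(D^2+2)\,n\sqrt{1+S_T}.
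\end{equation}
This proves the rate $O(T^{-1/2})$, and so $\liminf_kf(x_k)=0$. For any
$\tau>0$, Lemma~\ref{lem:steps}(iii) shows that only finitely many steps are
long. Lemma~\ref{lem:block}, applied with $a$ beyond the last long step, then
yields
\[
 \limsup_kf(x_k)\le\liminf_kf(x_k)+18\bar g(1+D^2)(n\bar g)^{1/4}\tau^{1/2}.
\]
Letting $\tau\to0$ gives $f(x_k)\to0$. If $\nabla f$ is locally Lipschitz,
Theorem~\ref{thm:BL} gives convergence of the iterates and
$\sup_TS_T<\infty$, and \eqref{eq:regret} gives the rate $O(1/T)$.
\end{proof}

It remains to connect growth with Definition~\ref{def:slope}. The idea is
that steep gradients at nearby levels must point in different directions, and
the unit sphere has room for only boundedly many of these.

\begin{proposition}[Growth controls the slope]\label{prop:geom}
A convex function of growth $(q,p)$ with $p\le q+1$ has essentially sublinear
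slope.
\end{proposition}

\begin{proof}
We may assume $p=q+1$ and $f^\star=0$. Fix $\varepsilon>0$, and call $j$
\emph{steep} if $\Gamma(2^j)>\varepsilon2^j$. For each steep $j$ choose $y_j$
and $\zeta_j\in\partial f(y_j)$ with $f(y_j)\le2^j$ and
$\norm{\zeta_j}>\varepsilon2^j$. Put $u_j=\zeta_j/\norm{\zeta_j}$ and
$\rho_j=2^{j/q}$. The lower growth bound gives $\norm{y_j}\le C_1\rho_j$ for a
constant $C_1$. Since $f\ge0$, the subgradient inequality gives
\begin{equation}\label{eq:halfspace}
 \ip{u_j}{x-y_j}\le\frac{f(x)}{\varepsilon2^j}\qquad\text{for all }x .
\end{equation}
Choose $\theta>0$ with $4C\theta^q\le\varepsilon$. For large $j$, the upper
growth bound gives
$f(\theta\rho_ju_j)\le2C(\theta\rho_j)^{q+1}\le\varepsilon2^j\theta\rho_j/2$.
Taking $x=\theta\rho_ju_j$ in \eqref{eq:halfspace}, we get
\[
 \ip{u_j}{y_j}\ge\theta\rho_j/2 .
\]
Choose an integer $r\ge1$ with $C_12^{-r/q}\le\theta/8$, and let $L\ge r$ be
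any integer. If $i$ and $j$ are steep, $r\le j-i\le L$, and $j$ is large
enough in terms of $L$, then \eqref{eq:halfspace} also gives
\[
 \ip{u_i}{y_j}\le C_1\rho_i+2^L/\varepsilon\le\theta\rho_j/4 .
\]
Subtracting the last two inequalities shows that
$\norm{u_j-u_i}\ge\theta/(4C_1)$.

Let $N$ be the largest size of a $\theta/(4C_1)$-separated subset of the unit
sphere. Any window of $L$ consecutive, sufficiently large integers contains at
most $N$ steep integers in each residue class modulo $r$. The upper density of
the steep integers is therefore at most $rN/L$. Since $r$ and $N$ do not
depend on $L$, this density is zero.
\end{proof}

\begin{example}[Quadratic and cubic growth]
Every coercive convex function satisfies the lower bound with $q=1$. So
Theorem~\ref{thm:conv} applies as soon as $f(x)=O(\norm{x}^2)$ at infinity.
For strongly convex functions $q=2$, and $f(x)=O(\norm{x}^3)$ suffices. These
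conditions put no restriction on how fast the Hessian grows. For instance, one
may add to $x^2$ a smooth convex Lipschitz function whose second derivative
has arbitrarily tall narrow spikes.
\end{example}

\begin{example}[Convex polynomials]
Let $f$ be a coercive convex polynomial of degree $d$ in $n$ variables,
translated so that $f(0)=f^\star=0$. The polynomial $s\mapsto f(sx)$ takes
values in $[0,f(x)]$ on $[0,1]$. Equivalence of norms on polynomials of degree
at most $d$ then gives $f(2x)\le C_df(x)$. If $f(x)\le t$ and $\norm{v}=r$,
\[
 \ip{\nabla f(x)}{v}\le f(x+v)\le\tfrac12C_dt+\tfrac12\max_{\norm{w}\le2r}f(w).
\]
Hence $\limsup_{t\to\infty}\Gamma(t)/t\le C_d/(2r)$ for every $r>0$. Thus
$\Gamma(t)=o(t)$, whatever the gap between the growth exponents of $f$.
\end{example}

\begin{example}[Modifiable smoothness]
An $(L_0,L_1)$-smooth function satisfies
$\norm{\nabla f}^2\le4(L_0+L_1\norm{\nabla f})(f-f^\star)$
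\citep[Lemma~5]{besancon}, so $\limsup_{t\to\infty}\Gamma(t)/t\le4L_1$. For a
polynomially modifiable function $L_1$ can be taken arbitrarily small.
Theorem~\ref{thm:conv} therefore contains the coercive case of
\citet[Theorem~15]{besancon}.
\end{example}

\section{A counterexample to convergence under growth $(q,p)$ with $p>q+1$}

\begin{theorem}[Divergence of \ref{diag} and \ref{full}]\label{thm:div}
Let $q\ge1$ and $p>q+1$. There is a dimension $n=n(q,p)$ with the following
property. For every $\eta,\delta>0$, and for each of \ref{diag} and
\ref{full}, there are a $C^\infty$ convex function $f:\R^n\to\R$ of growth
$(q,p)$ with a unique minimizer, and a point $x_0$, such that
\[
 f(x_k)\to\infty\qquad\text{and}\qquad\norm{x_k}\to\infty .
\]
One can take $n(4,18)=3$ and, for fixed $q$ and $\varepsilon\to0$,
$n(q,q+1+\varepsilon)=O(\varepsilon^{-2}\ln(1/\varepsilon))$.
\end{theorem}

The complete proof is in Appendix~\ref{app:div}. We describe the mechanism
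here.

\begin{proof}[Sketch of the proof]
We prescribe the gradients, using two moves. A \emph{kick} is a single very
large gradient. It moves the iterate by $O(1)$ and makes the metric very large
in one direction, which nearly freezes that direction. A \emph{slide} repeats
one gradient that points almost exactly along the frozen direction. The
iterate then follows the tiny remaining component, and travels far while
staying close to one level set.

A round starts at distance $R$ from the origin. Two kicks take the iterate
just outside the convex hull of its past, where convexity allows a much larger
value $F$. Alternating slides and kicks then carry it over distances
$K,K^2,\dots,K^{m-1}=R'$ in orthogonal directions, at values close to $F$. The
kicks have size at most $FK^3$.

The lower growth bound requires $F\ge(R')^q$. The upper bound allows gradients
of size $R^{p-1}$. With many stages we can arrange $K=R^{O(1/m)}$ and
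$R'=R^{1+O(1/m)}$, so the two requirements are compatible when $q<p-1$. A
direction is used again only when the kicks made in it have become negligible,
which keeps the dimension finite. Finally, $f$ is a smooth maximum of
$(1+\norm{x}^2)^{q/2}$ and of one affine function for each move.
\end{proof}

\begin{remark}
The scalar variant is absent from Theorem~\ref{thm:div} for a classical
reason. If $f(x_k)$ exceeds the maximum of $f$ on the ball of radius $\eta/2$
around a minimizer $x^\star$, then
$\ip{g_k}{x_k-x^\star}\ge\eta\norm{g_k}/2$. A step of length at most $\eta$
along $-g_k$ then cannot increase the distance to $x^\star$. The divergence
above is thus caused by the anisotropy of the preconditioner.
\end{remark}

\section{Conclusion}

For convex functions of growth $(q,p)$, diagonal and full-matrix AdaGrad
converge without tuning in all dimensions exactly when $p\le q+1$. Below the
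threshold no global smoothness is needed, and above it $C^\infty$ regularity
does not help.

Three questions are not settled here. The dimension of our counterexample
grows as $p$ approaches $q+1$, and we do not determine the critical exponent
in a fixed dimension. We exhibit one divergent initialization, and do not show
that such points can fill an open set. Finally, our positive results use the
boundedness of the solution set and exact gradients, and we do not study what
remains without them.

\begin{thebibliography}{99}\small
\bibitem[Besan\c{c}on and Le(2026)]{besancon}
M.~Besan\c{c}on and T.~Q. Le. On the iterate convergence of AdaGrad for
generalized smooth convex optimization. arXiv:2608.00482, 2026.
\bibitem[Bolte and Pauwels(2022)]{bolte}
J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex
optimization. \emph{Mathematical Programming}, 195, 2022.
\bibitem[Defazio et~al.(2023)]{defazio}
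A.~Defazio, A.~Cutkosky, H.~Mehta, and K.~Mishchenko. Optimal linear decay
learning rate schedules and further refinements. arXiv:2310.07831, 2023.
\bibitem[Duchi et~al.(2011)]{duchi}
J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online
learning and stochastic optimization. \emph{JMLR}, 12:2121--2159, 2011.
\bibitem[Kovalev(2026)]{kovalev}
D.~Kovalev. Stochastic non-smooth convex optimization with unbounded
gradients. arXiv:2605.15522, 2026.
\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge
University Press, 2020.
\bibitem[Liu et~al.(2022)]{liu}
Z.~Liu, T.~D. Nguyen, A.~Ene, and H.~L. Nguyen. On the convergence of
AdaGrad(Norm) on $\R^d$: beyond convexity, non-asymptotic rate and
acceleration. arXiv:2209.14827, 2022.
\bibitem[McMahan and Streeter(2010)]{mcmahan}
H.~B. McMahan and M.~Streeter. Adaptive bound optimization for online convex
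optimization. \emph{COLT}, 2010.
\bibitem[Preobrazhenskaia et~al.(2026)]{preob}
M.~Preobrazhenskaia, M.~Sidorov, I.~Preobrazhenskii, and E.~Gorbunov. Last
iterate convergence of AdaGrad-Norm for convex non-smooth optimization.
arXiv:2604.10728, 2026.
\bibitem[Shamir and Zhang(2013)]{shamir}
O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth
optimization: convergence results and optimal averaging schemes. \emph{ICML},
2013.
\bibitem[Traor\'e and Pauwels(2021)]{traore}
C.~Traor\'e and E.~Pauwels. Sequential convergence of AdaGrad algorithm for
smooth convex optimization. \emph{Operations Research Letters}, 49, 2021.
\bibitem[Wang et~al.(2023)]{wang}
B.~Wang, H.~Zhang, Z.-M. Ma, and W.~Chen. Convergence of AdaGrad for
non-convex objectives: simple proofs and relaxed assumptions. \emph{COLT},
2023.
\bibitem[Zamani and Glineur(2025)]{zamani}
M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in
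subgradient methods. \emph{SIAM Journal on Optimization}, 35(3):2182--2201,
2025.
\bibitem[Zhang et~al.(2020)]{zhang}
J.~Zhang, T.~He, S.~Sra, and A.~Jadbabaie. Why gradient clipping accelerates
training: a theoretical justification for adaptivity. \emph{ICLR}, 2020.
\end{thebibliography}

\appendix

\section{Proofs of the estimates on the increase of the objective}
\label{app:rise}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
(i) We have $\norm{s_k}^2=\ip{g_k}{G_k^{-1}g_k}$. This is at most $1$ for
\ref{nrm} and \ref{full}, and at most $n$ for \ref{diag}. In all three cases
$Q(g_k)\preceq\norm{s_k}^2G_k$, so
$(1-\norm{s_k}^2)G_k\preceq G_{k-1}\preceq G_k$. The claim follows from
operator monotonicity of the square root and from $\sqrt{1-u}\ge1-u$ on
$[0,1]$. The lower bound is trivial if $\norm{s_k}>1$.

(ii) For \ref{nrm} and \ref{diag}, the first inequality follows from
$\sqrt{a+b}-\sqrt a\le b/\sqrt{a+b}$. For \ref{full}, we use
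$W_k^{-1}\preceq W_{k-1}^{-1}$:
\[
 \norm{W_k-W_{k-1}}\le\tr(W_k^{-1}G_k)-\tr(W_{k-1}^{-1}G_{k-1})
 \le\tr\bigl(W_k^{-1}(G_k-G_{k-1})\bigr)=\Psi_k .
\]
Next, $\Psi_k=-\ip{g_k}{s_k}\le\norm{g_k}\norm{s_k}$. Finally, concavity of
$G\mapsto\tr G^{1/2}$ gives
$\Psi_k\le\tr(W_k^{-1}Q(g_k))\le2\tr(W_k-W_{k-1})$.

(iii) Let $\widetilde G_k=I+\sum_{i\in J,\,i\le k}Q(g_i)\preceq G_k$. For
$k\in J$, concavity of $\ln\det$ gives
\[
 \norm{s_k}^2\le\ip{g_k}{\widetilde G_k^{-1}g_k}
 \le\tr\bigl(\widetilde G_k^{-1}Q(g_k)\bigr)
 \le\ln\det\widetilde G_k-\ln\det\widetilde G_{k-1}.
\]
Sum over $J$ and use $\norm{Q(g)}\le\norm{g}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Write $f_k=f(x_k)$. Set $c_a=1$ and $c_k=(1-\lambda_k)c_{k-1}$ for
$a<k\le b$, so that $1/2\le c_k\le1$. For $a<k\le b$, parts (i) and (ii) of
Lemma~\ref{lem:steps} give
\[
 c_kW_k\preceq c_{k-1}W_{k-1}\ \text{ if $k$ is long},\qquad
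 c_kW_k\preceq c_{k-1}W_{k-1}+\Psi_kI\ \text{ if $k$ is short}.
\]
Let $\epsilon_k=\Psi_k/2$ for long $k$ and $\epsilon_k=(1+D^2)\Psi_k/2$ for
short $k$. For $a\le i\le b$, define
\[
 C_i=\sum_{k=i}^bc_k,\qquad E_i=\sum_{k=i}^b\epsilon_k,\qquad
 \bar f_i=\frac1{C_i}\sum_{k=i}^bc_kf_k .
\]
Multiply \eqref{eq:basic} with $z=x_i$ by $c_k$ and sum over $i\le k\le b$.
The first distance vanishes and the others telescope, so
$\bar f_i-f_i\le E_i/C_i$. For $i<b$ this gives
\[
 \bar f_{i+1}-\bar f_i=\frac{c_i}{C_{i+1}}(\bar f_i-f_i)
 \le E_i\Bigl(\frac1{C_{i+1}}-\frac1{C_i}\Bigr).
\]
We sum over $i$, and use $\bar f_b=f_b$ and $\bar f_a\le f_a+E_a/C_a$:
\begin{equation}\label{eq:suffix}
 f_b-f_a\le\sum_{k=a}^b\frac{\epsilon_k}{C_{\min\{k+1,b\}}}
 \le4\sum_{k=a}^b\frac{\epsilon_k}{b-k+1}.
\end{equation}
Recall that $\Psi_k\le\bar g\norm{s_k}$. By the Cauchy--Schwarz inequality,
the long steps contribute at most
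$2\bar g(\pi/\sqrt6)(\sum_{k=a}^b\lambda_k)^{1/2}$ to \eqref{eq:suffix}, and
$2\pi/\sqrt6<3$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the lengths of the short steps in
$[a,b]$. Lemma~\ref{lem:steps}(iii) gives
$j\sigma_j^2\le n\ln(1+j\bar g^2)\le n\bar g\sqrt j$. Since also
$\sigma_j\le\tau$, we have
$\sigma_j\le\tau^{1/2}(n\bar g)^{1/4}j^{-1/8}$. By the rearrangement
inequality, the short steps contribute at most
\[
 2\bar g(1+D^2)\sum_j\frac{\sigma_j}{j}
 \le2\bar g(1+D^2)\tau^{1/2}(n\bar g)^{1/4}\sum_{j\ge1}j^{-9/8},
\]
and the last sum is at most $9$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rise}]
If there are $j$ long steps in $[0,T]$, Lemma~\ref{lem:steps}(iii) gives
$j\tau^2\le nH\sqrt j$, so $j\le H^{28}$. The same lemma then gives
$\sum_{k\le T}\lambda_k\le n\ln(1+H^{30})\le31n\ln H$.

Let $\bar g=\max_{a\le k\le b}\norm{g_k}$ and $L=\sum_{k=a}^b\lambda_k$.
Split $[a,b]$ from left to right into maximal blocks $[a_r,b_r]$ with
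$\sum_{a_r<k\le b_r}\lambda_k\le1/2$. Every block but the last satisfies
$\sum_{a_r<k\le a_{r+1}}\lambda_k>1/2$, so there are at most $1+2L$ blocks.

Put $L_r=\sum_{k=a_r}^{b_r}\lambda_k$. Since $(1+H^2)H^{1/2}H^{-3}\le1$,
Lemma~\ref{lem:block} bounds the increase of $f$ over block $r$ by
$\bar g(18+3\sqrt{L_r})$. If there is a next block, the step into it adds at
most $\ip{g_{b_r+1}}{s_{b_r}}\le\bar g(1+\sqrt{L_r})$, by convexity. Each
block thus accounts for at most $\bar g(21+2L_r)$, and the total is at most
$\bar g(21+44L)$.
\end{proof}

\section{Proof of the divergence theorem}\label{app:div}

We treat \ref{diag} and \ref{full} together. To \emph{feed} a vector $g$
means to replace the current matrix $G$ by $G+Q(g)$ and to move by
$s=-(G+Q(g))^{-1/2}g$. We first choose the vectors to be fed. We then build a
function that has these vectors as its gradients at the resulting iterates.

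\subsection{Kicks and slides}

\begin{lemma}\label{lem:moves}
Let $G\succ0$ be the current matrix and let $g\ne0$.
\begin{enumerate}[label=(\roman*)]
\item For \ref{full}, feeding $g$ produces a step with $\norm{s}\le1$ and
$\bigl\|s+g/\norm{g}\bigr\|^2\le\norm{G}/\norm{g}^2$.
\item Feed $g$ repeatedly $N$ times, and let $\sigma=N\ip{g}{G^{-1}g}$. Fix an
orthonormal eigenbasis of $G$, which for \ref{diag} is the coordinate basis.
Then each coordinate of each step is the corresponding coordinate of
$-G^{-1/2}g$ times a factor in $[(1+\sigma)^{-1},1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\norm{s}\le1$ because $gg^\top\preceq G+gg^\top$. Put
$u=\norm{G}/\norm{g}^2$. Since $\norm{G+gg^\top}\le(1+u)\norm{g}^2$, we have
$-\ip{s}{g}/\norm{g}\ge(1+u)^{-1/2}\ge1-u/2$. Now expand the square.

(ii) For \ref{diag}, the factor at the $k$-th step is
$(1+kg_i^2/G_{ii})^{-1/2}$. For \ref{full}, the identity
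$X^{-1/2}=\frac2\pi\int_0^\infty(X+t^2I)^{-1}dt$ and the Sherman--Morrison
formula give
\[
 (G+kgg^\top)^{-1/2}g=\frac2\pi\int_0^\infty
 \frac{(G+t^2I)^{-1}g}{1+k\ip{g}{(G+t^2I)^{-1}g}}\,dt .
\]
The denominator lies in $[1,1+\sigma]$, and each coordinate of the numerator
has constant sign.
\end{proof}

\subsection{Choice of the parameters}

Choose integers $m\ge2$, $M\ge1$ and real numbers $\mu,\gamma>1$ such that
\begin{equation}\label{eq:par}
\begin{aligned}
 q(m-1)&<\mu, & \mu+3&<\gamma\mu,\\
 (\mu+3)\gamma^{-M}+m-1&<\mu,\qquad & \gamma(\mu+3)&<(p-1)(m-1),
\end{aligned}
\end{equation}
and let $n=Mm+1$. Such a choice exists whenever $p>q+1$. Take the least $m$
with $(p-q-1)(m-1)>14$, then $\mu=q(m-1)+1$, $\gamma=1+4/\mu$, and the least
$M$ with $\gamma^M>\mu+3$. The first three inequalities are immediate, and the
last follows from $\gamma(\mu+3)=\mu+7+12/\mu\le q(m-1)+14$. For
$p=q+1+\varepsilon$ this gives $m=O(1/\varepsilon)$ and
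$M=O(\varepsilon^{-1}\ln(1/\varepsilon))$. For $(q,p)=(4,18)$ we can instead
take $m=2$, $M=1$, $\mu=5$, $\gamma=2.1$, so that $n=3$.

For a large number $K_0$ and for $j\ge-M$, set
\[
 K_j=K_0^{\gamma^j},\qquad R_j=K_j^{m-1},\qquad F_j=K_j^\mu,\qquad
 \Lambda_j=K_j^{\mu+3}.
\]
Round $j\ge0$ will end at distance about $R_j$, have values about $F_j$, and
use gradients of norm at most $\Lambda_j$. From now on, $o(\cdot)$ and
$O(\cdot)$ refer to $K_0\to\infty$, \emph{uniformly over all rounds and all
steps}. For vectors they refer to the norm. By \eqref{eq:par},
\begin{equation}\label{eq:scales}
 R_j^q=o(F_j),\qquad \Lambda_{j-1}=o(F_j),\qquad
 \Lambda_{j-M}R_j=o(F_j),\qquad \Lambda_j=o(R_{j-1}^{p-1}).
\end{equation}

\subsection{Construction of the trajectory}

Let $y$ be the first iterate of round $j$, and let $G$ be the matrix
accumulated before anything is fed at $y$. We maintain three properties. They
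contain no asymptotic notation, so errors do not build up from one round to
the next.
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item There is an orthogonal decomposition
$\R^n=U_{j-M}\oplus\dots\oplus U_{j-1}\oplus\R e_0$ with $\dim U_i=m$ and
$\norm{e_0}=1$. The spaces $U_{j-M},\dots,U_{j-2}$ and $U_{j-1}\oplus\R e_0$
are invariant under $G$. For \ref{diag}, all summands are coordinate
subspaces.
\item $\norm{G}\le\Lambda_{j-1}^2/2$,
$\ip{e_0}{Ge_0}\le\Lambda_{j-M}^2$, and $\norm{G|_{U_i}}\le\Lambda_i^2$ for
$j-M\le i\le j-2$.
\item The point $y$ and all earlier iterates have norm at most $2R_{j-1}$.
\end{enumerate}
For $j=0$ they hold with $G=I$, any decomposition into coordinate subspaces,
and $y=x_0=R_{-1}e_0$.

We now describe round $j$. Write $K=K_j$ and $F=F_j$, and for
$1\le l\le m-1$ set
\[
 A_l=FK^{2+l/m},\qquad B_l=4FK^{1-l},\qquad
 \beta_l=\frac{K^{-l}}{\ln K},\qquad N_l=\lceil K^{2l}\ln K\rceil .
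\]
Then $\Lambda_{j-M}=o(B_l)$, $B_l/A_l=o(\beta_l/K)$ and
$A_1\beta_l\to\infty$. The moves of the round are, in this order,
\[
 \text{two opening kicks},\ \ \text{slide }1,\ \ \text{kick }2,\ \
 \text{slide }2,\ \dots,\ \ \text{kick }m-1,\ \ \text{slide }m-1 .
\]
Below, $\Pi_v$ is the orthogonal projection onto $v^\perp$.

\paragraph{The opening kicks.}
Let
\[
 \xi=-\frac{\Pi_{e_0}Ge_0}{2A_1},\qquad
 G'=G+2(A_1e_0+\xi)(A_1e_0+\xi)^\top .
\]
Then $\xi\in U_{j-1}$ and $\norm{\xi}=o(\Lambda_{j-1})$, and $\xi=0$ for
\ref{diag}. The choice of $\xi$ makes $e_0$ an eigenvector of $G'$, with
eigenvalue $(2+o(1))A_1^2$. Hence each of $U_{j-M},\dots,U_{j-1}$ is invariant
under $G'$, and $\norm{G'|_{U_i}}\le\Lambda_i^2$. Let $e_1,\dots,e_m$ be an
orthonormal eigenbasis of $G'$ on $U_{j-M}$, made of coordinate vectors for
\ref{diag}. Denote the eigenvalues by $w_i^2$, so that
$1\le w_i\le\Lambda_{j-M}$. Put
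\[
 v_\pm=e_0\pm2e_1,\qquad v_1=e_0+8e_1,\qquad
 v_l=e_0+e_l\quad(2\le l\le m-1).
\]
Feed $A_1v_-+\xi$ and then $A_1v_++\xi$, and call the two steps $s_-$ and
$s_+$. For both variants the resulting matrix is exactly
$G'+8A_1^2e_1e_1^\top$, and $e_0,\dots,e_m$ are eigenvectors of it. We have
\[
 s_-=\begin{cases}-e_0+e_1+o(1)&\text{for \ref{diag}},\\
 (-e_0+2e_1)/\sqrt5+o(1)&\text{for \ref{full}},\end{cases}
 \qquad s_+=-\frac{e_0+e_1}{\sqrt2}+o(1).
\]
For \ref{diag} this is a direct computation. For \ref{full}, the formula for
$s_-$ is Lemma~\ref{lem:moves}(i). The components of $s_+$ along $e_0$ and
$e_1$ are read off from the eigenvalues, and the remainder is $o(1)$ because
$\norm{s_+}\le1$. In both cases, for large $K_0$,
\begin{equation}\label{eq:open}
\begin{gathered}
 \ip{v_-}{s_-}\le-2,\qquad \ip{v_-}{s_-+s_+}\le-\tfrac32,\qquad
 \ip{v_+}{s_+}\le-2,\\
 \ip{v_+}{s_-}\ge\tfrac9{10},\qquad \ip{v_1}{s_-+s_+}\ge\tfrac13 .
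\end{gathered}
\end{equation}
(For \ref{full}, the last quantity tends to
$15/\sqrt5-9/\sqrt2=0.344\ldots$) Set $z_+=y+s_-$ and $z_1=z_++s_+$.

\paragraph{Slide $l$, for $1\le l\le m-1$.}
Feed the vector $B_lv_l-w_{l+1}\beta_le_{l+1}$ exactly $N_l$ times. The
\emph{points of slide $l$} are the $N_l$ iterates at which it is fed. We call
the next iterate $z_{l+1}$.

\paragraph{Kick $l$, for $2\le l\le m-1$.}
At $z_l$, with current matrix $\widehat G$, feed $A_lv_l+\xi_l$. Here
$\xi_l=0$ for \ref{diag} and $\xi_l=-\Pi_{v_l}\widehat Gv_l/(2A_l)$ for
\ref{full}.

\paragraph{The resulting steps.}
Let $V_l=\spn(e_0,\dots,e_l)$. We claim that, at the start of slide $l$:
\begin{itemize}
\item the matrix has norm $O(A_l^2)$ and leaves $V_l$ invariant;
\item $e_{l+1},\dots,e_m$ are eigenvectors with eigenvalues
$w_{l+1}^2,\dots,w_m^2$;
\item $v_l$ is a combination of eigenvectors with eigenvalues at least
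$A_l^2$.
\end{itemize}
This holds for $l=1$. Assume it for $l$. In Lemma~\ref{lem:moves}(ii) we have
$\sigma=N_l(\beta_l^2+O(B_l^2/A_l^2))=o(1)$. Each step of slide $l$ therefore
has the form
\begin{equation}\label{eq:slide}
 s=(1+o(1))\,\beta_le_{l+1}+r,\qquad r\in V_l,\qquad
 \norm{r}=O(B_l/A_l)=o(\beta_l/K).
\end{equation}
The whole slide moves the iterate by $K^l(e_{l+1}+o(1))$, and the norms of its
vectors $r$ add up to $o(K^{l-1})$. It adds $o(A_l^2)$ to the norm of the
matrix, and the vector fed lies in $V_{l+1}$.

Suppose now that $i=l+1\le m-1$. At kick $i$, the space $V_i$ is invariant and
$\norm{\widehat G}=O(A_l^2)=o(A_i^2)$. Thus $\xi_i\in V_i$ and
$\xi_i=o(A_i)$. The step lies in $V_i$ and equals
\begin{equation}\label{eq:kick}
 s=-\alpha(v_i+o(1)),\qquad \alpha=1\ \text{for \ref{diag}},\qquad
 \alpha=1/\sqrt2\ \text{for \ref{full}}.
\end{equation}
After this kick, for \ref{diag}, $e_0$ and $e_i$ both have eigenvalue
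$(1+o(1))A_i^2$, and at least $A_i^2$. For \ref{full}, the choice of $\xi_i$
makes $v_i$ an eigenvector, with eigenvalue $(2+o(1))A_i^2$. This proves the
claim for $l+1$. With Lemma~\ref{lem:moves}(ii), it also shows that in
\eqref{eq:slide},
\begin{equation}\label{eq:drift}
 r=-\alpha(v_l+o(1))\ \text{ for some }\alpha>0,\qquad\text{whenever }l\ge2 .
\end{equation}

\paragraph{End of the round.}
The next round starts at $z_m$, with $U_j=V_{m-1}$ and with $e_m$ in the role
of $e_0$. All vectors fed after the opening kicks lie in $V_m$. This gives
(H1) and the bounds on the older spaces in (H2). The matrix now has norm
$O(A_{m-1}^2)=o(\Lambda_j^2)$. Its quadratic form at $e_m$ equals
$w_m^2(1+N_{m-1}\beta_{m-1}^2)\le2\Lambda_{j-M}^2\le\Lambda_{j+1-M}^2$, which
completes (H2). The round has total length $(1+o(1))R_j$, and
$R_{j-1}=o(R_j)$. This gives (H3), as well as $z_m=R_j(e_m+o(1))$. In
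particular, in every round,
\begin{equation}\label{eq:y}
 y=R_{j-1}(e_0+o(1)).
\end{equation}

\subsection{The affine pieces}

To each move we associate an affine function, called a \emph{piece}, whose
gradient is the vector fed in that move. The piece is \emph{attached} to the
iterates at which this vector is fed. In round $j$, the pieces are $h_-$ and
$h_+$ for the opening kicks, $h_l$ for kick $l$, and $\ell_l$ for slide $l$.
We also write $h_m$ for the piece $h_-$ of the next round. The additive
constants are fixed by
\begin{gather*}
 h_+(z_+)=KF,\qquad \ell_1(z_1)=F,\\
 h_l(z_l)=\ell_{l-1}(z_l)+2\quad(2\le l\le m),\qquad
 \ell_l(z_l)=\ell_{l-1}(z_l)-2\quad(2\le l\le m-1),
\end{gather*}
and by $h_-(x_0)=F_{-1}$ in round $0$. Let $f_k$ be the value at $x_k$ of the
piece attached to $x_k$.

By \eqref{eq:slide}, $\ell_l$ varies along slide $l$ by
$o(B_lK^{l-1})+O(w_{l+1}\beta_lK^l)=o(F)$. For $l\ge2$ it varies by
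$O(B_l)=o(F)$ along kick $l$. Therefore
\begin{equation}\label{eq:values}
 f_k=(1+o(1))F\quad\text{for all iterates from $z_1$ to $z_m$ inclusive}.
\end{equation}
In particular $f_k\ge2$ for all $k$, and $f_k\to\infty$.

\begin{lemma}[Separation of the pieces]\label{lem:sep}
For large $K_0$, every piece $h$ that is not attached to $x_k$ satisfies
$h(x_k)\le f_k-2$. Moreover, all pieces of a round other than $h_-$ are
negative at the first iterate $y$ of that round.
\end{lemma}

\begin{proof}
Since $f_k\ge2$, it suffices in any given case to show that $h(x_k)\le0$.

\emph{Step 1: position of the earlier iterates.} For $2\le l\le m$ and an
iterate $x$, we have:
\begin{enumerate}[label=(\alph*)]
\item if $x$ is a point of slide $l-1$, then $z_l-x=t(e_l+o(1))$ with
$t\ge\beta_{l-1}$;
\item if $x$ precedes slide $l-1$, then
$z_l-x=K^{l-1}(e_l+o(1))+t(e_0+o(1))$ with $t\ge0$, and we can take $t=0$ if
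$l=m$;
\item if $x$ equals or precedes $y$, then $y-x=t(e_0+o(1))$ with $t\ge0$.
\end{enumerate}
Statement (a) follows from \eqref{eq:slide}. The part of the round before
slide $l-1$ has length $O(K^{l-2})$. This gives (b) with $t=0$ for $x$ in the
current round. By (H3), it also gives (b) with $t=0$ for all $x$ when $l=m$.
Statement (c) is (a) and (b) for $l=m$ in the previous round, and is trivial
in round $0$. The remaining case of (b) follows from
$z_l-x=(z_l-y)+(y-x)$.

\emph{Step 2: a piece at the iterates that precede it.}
Consider $h_l$ with $2\le l\le m$. This includes $h_-$ in all rounds but the
first, where $h_-$ has no earlier iterate. Its gradient is $A(v+o(1))$, where
$A\ge A_1$, $\norm{v}\le3$, $\ip{v}{e_l}=1$, and also $\ip{v}{e_0}=1$ if
$l<m$. Note that $\norm{\nabla\ell_{l-1}}=O(F)=o(A)$. At a point $x$ of slide
$l-1$, (a) gives
\[
 h_l(x)-\ell_{l-1}(x)=2-(1+o(1))At\le-2,
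\]
because $At\ge A_1\beta_{l-1}\to\infty$. Before that slide, (b) gives
$h_l(x)\le2F-AK^{l-1}/2<0$.

At $y$ and before it, (c) and \eqref{eq:open} give
\[
 h_+(x)\le KF-A_1/2<0,\qquad \ell_1(x)\le F-(\tfrac13-o(1))\,4F<0 .
\]
Also $\ell_1(z_+)=O(F)\le KF-2$.

Consider $\ell_l$ with $l\ge2$, whose gradient is $B_l(v_l+o(1))$. At $z_l$ it
equals $h_l(z_l)-4$. The function $\ell_{l-1}$ decreases along its own slide,
since every AdaGrad step satisfies $\ip{g}{s}\le0$. So at a point $x$ of slide
$l-1$, (a) gives
\[
 \ell_l(x)\le\ell_l(z_l)=\ell_{l-1}(z_l)-2\le\ell_{l-1}(x)-2 .
\]
Before that slide, (b) gives
$\ell_l(x)\le(1+o(1))F-(1-o(1))B_lK^{l-1}<0$, because $B_lK^{l-1}=4F$. This
step also proves the last assertion of the lemma.

\emph{Step 3: a piece at the later iterates of its round, $z_m$ included.}
Let $2\le l\le m-1$, and let $h$ be an affine function with gradient
$a(v+o(1))$, where $a>0$ and $v\in\{v_-,v_+,v_1,\dots,v_l\}$. Then
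$\ip{v}{v_i}\ge1$ for all $i\ge l$. Hence each displacement of the form
\eqref{eq:kick} or \eqref{eq:drift} made from $z_l$ onwards decreases $h$, and
kick $l$ decreases it by at least $a/2$. All other displacements are the first
terms of \eqref{eq:slide}. Thus, for each iterate $x$ after $z_l$ and up to
$z_m$,
\begin{equation}\label{eq:forward}
 h(x)\le h(z_l)-\frac a2+2\sum_{i=l}^{m-1}K^i\,|\ip{\nabla h}{e_{i+1}}| .
\end{equation}

For $h=h_l$ the sum vanishes, because $\nabla h_l\in V_l$. So
$h_l(x)\le2F-A_l/2<0$.

For $h=\ell_{l-1}-\ell_l$ we have $a=B_{l-1}$, $v=v_{l-1}$ and $h(z_l)=2$. The
last term of \eqref{eq:forward} is $2K^lw_{l+1}\beta_l=o(B_{l-1})$. Hence
$\ell_{l-1}\le\ell_l-2$ at all iterates after $z_l$ and up to $z_m$. Chaining
these inequalities, and using $h_{i+1}(z_{i+1})=\ell_i(z_{i+1})+2$, proves the
required bound for every slide piece.

For $h_\pm$, note that $h_-(y)\le2F_{j-1}$ and $h_+(z_+)=KF$ are both
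$o(A_1)$. So \eqref{eq:open} gives $h_-(z_+)<0$ and $h_\pm(z_1)\le-A_1$. For
$i\ge2$ we have
$|\ip{\nabla h_\pm}{e_i}|=|\ip{\xi}{e_i}|\le w_i\le\Lambda_{j-M}$. By
\eqref{eq:slide} on slide $1$, and by \eqref{eq:forward} with $l=2$ after it,
$h_\pm$ never exceeds its value at $z_1$ by more than
$o(A_1)+O(\Lambda_{j-M}R_j)=o(A_1)$. Both pieces therefore stay negative.

\emph{Step 4: a piece in later rounds.}
Let $h$ be a piece of round $i$. By Step 3, $h\le2F_i$ at the endpoint of that
round. Consider a round $j>i$, with initial matrix $G$ and vectors
$e_0,\dots,e_m$. Since $\norm{\nabla h}\le\Lambda_{j-1}$, the opening kicks
change $h$ by $O(\Lambda_{j-1})$. The remaining steps lie in $V_m$ and have
total length $O(R_j)$. The vector $\nabla h$ has already been fed, so for both
variants
\[
 \ip{\nabla h}{e_l}^2\le\ip{e_l}{Ge_l}\le\Lambda_{j-M}^2,\qquad 0\le l\le m .
\]
Thus $h$ varies during round $j$ by
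$O(\Lambda_{j-1}+\Lambda_{j-M}R_j)=o(F_j)$. Since
$F_0+\dots+F_{j-1}=o(F_j)$, summing over the rounds gives $h\le o(F_j)$
throughout round $j$. On the other hand, $f_k\ge(1-o(1))F_j$ from $z_+$ to
$z_m$ inclusive. This covers all remaining iterates.
\end{proof}

\subsection{Construction of the function}

\paragraph{Growth of the pieces.}
A piece $h$ of round $j$ has gradient $a(v+o(1))$ with $1\le a\le\Lambda_j$,
$\ip{v}{e_0}=1$ and $\norm{v}\le\sqrt{65}$. It satisfies $h(y)\le a$, by
Lemma~\ref{lem:sep} and because $h_-(y)\le2F_{j-1}\le A_1$. By \eqref{eq:y},
\[
 h(x)\le a\bigl(9\norm{x}-R_{j-1}/2\bigr)\qquad\text{for all }x\in\R^n .
\]
Together with the last relation in \eqref{eq:scales}, this gives
\begin{equation}\label{eq:growth}
 h(x)\le\begin{cases}-R_{j-1}/4&\text{if }\norm{x}\le R_{j-1}/36,\\
 9\Lambda_j\norm{x}\le\norm{x}^p&\text{otherwise}.\end{cases}
\end{equation}

Let $\phi(x)=(1+\norm{x}^2)^{q/2}$, a $C^\infty$ convex function. By (H3),
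\eqref{eq:values} and $q(m-1)<\mu$, we have $\phi(x_k)\le f_k-2$ for all $k$.
We now fix $K_0$ large enough for all the estimates above. Let $\mathcal H$
consist of $\phi$ and all the pieces. By \eqref{eq:growth}, on any bounded set
all but finitely many members of $\mathcal H$ lie below any given constant.
The maximum $\bar h=\max_{h\in\mathcal H}h$ therefore exists, and
$\phi(x)\le\bar h(x)\le\max\{\phi(x),\norm{x}^p\}$.

\paragraph{A smooth maximum.}
Let $\chi:\R\to\R$ be a $C^\infty$ convex function with $\chi=0$ on
$(-\infty,-1]$, $\chi'>0$ on $(-1,\infty)$ and $\chi(0)=1$. The sum
\[
 \Phi(x,t)=\sum_{h\in\mathcal H}\chi\bigl(h(x)-t\bigr)
\]
is locally finite, so $\Phi$ is $C^\infty$ and jointly convex. We have
$\Phi(x,\bar h(x))\ge1$ and $\Phi(x,\bar h(x)+1)=0$, and $\partial_t\Phi<0$
wherever $\Phi>0$. The equation $\Phi(x,t)=1$ thus has a unique solution
$t=f(x)$, and $\bar h\le f<\bar h+1$.

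The function $f$ is $C^\infty$ by the implicit function theorem. It is convex,
because its epigraph is $\{\Phi\le1\}$. It has growth $(q,p)$ by the bounds on
$\bar h$. Wherever one member of $\mathcal H$ exceeds all the others by at
least $1$, $f$ equals that member. In particular $f=\phi$ near $0$, by
\eqref{eq:growth}. Since $f\ge\phi$ everywhere, $0$ is the unique minimizer.

By Lemma~\ref{lem:sep} and local finiteness, $f$ coincides near each $x_k$
with the piece attached to $x_k$. So $f(x_k)=f_k$, and $\nabla f(x_k)$ is the
vector fed at $x_k$. By induction on $k$, the constructed sequence is the
sequence of AdaGrad iterates for $f$ started at $x_0$. Finally,
$f(x_k)=f_k\to\infty$, and hence $\norm{x_k}\to\infty$. This proves
Theorem~\ref{thm:div}. \qed

\end{document}
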